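\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\stat}{stat}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathscr{D}}
\newcommand{\oW}{\overline{W}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\eps}{\varepsilon}

\title{Sharp bounds on spurious values in stationary action problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Rendering the action stationary over initial momenta of characteristics, rather than over all trajectories, can produce spurious values. For $C^k$ data on $\R^n$, with $k\ge4$ and a potential of bounded Hessian, the resulting set of values is shown to have Hausdorff dimension at most $2n/(2k-1)$ for almost every initial position and every horizon, and at most $2(n-1)/(2k-1)$ for almost every position and horizon. Each bound is attained when it is less than one. When it is not, the set can contain an interval, for an open set of positions or of positions and horizons respectively. In these examples the action itself has exactly one stationary trajectory.
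\end{abstract}

\section{Introduction}

Stationary control describes conservative motion on horizons for which the action need not have a minimum \cite{MD}. Its value $\tW_T(t,x)$ is the set of stationary values of the action, including a terminal cost, over all trajectories that leave $x$ at time $t$. Basco, Dower, McEneaney and Yegorov \cite{BDMY} introduced a second value $\oW_T(t,x)$, for which the action is evaluated along characteristics and is rendered stationary in the initial momentum alone. For a system with $n$ degrees of freedom, this replaces a function space by $\R^n$. The inclusion $\tW_T\subset\oW_T$ always holds. In the other direction, \cite[Theorem 4.11]{BDMY} recovers a stationary trajectory provided that the momentum remains stationary at every later time.

It is natural to ask how much is lost when that proviso is dropped. In the mass-spring example of \cite{BDMY} the two sets of values coincide. In finite dimensions $\tW_T(t,x)$ is countable for almost every $(t,x)$, so one might expect $\oW_T(t,x)$ to be, at worst, a longer list of candidates. However, for $C^k$ data the characteristics based cost is in general only $C^{k-1}$. The Morse--Sard theorem \cite[Theorem 3.4.3]{F} then bounds the Hausdorff dimension of $\oW_T(t,x)$ by $n/(k-1)$, and gives no information for $n\ge k$.

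This paper determines the optimal bounds that hold almost everywhere, for $k\ge4$ and potentials with bounded Hessian. The dimension is at most $n/(k-\frac12)$ for almost every $x$ and all $t$, and at most $(n-1)/(k-\frac12)$ for almost every $(t,x)$. Examples show that neither bound can be improved. For $k=4$, which is the regularity assumed in \cite{BDMY}, the worst cases are as follows, where ``interval'' means that $\oW_T(t,x)$ can contain one.
\begin{center}
\begin{tabular}{l|ccccc}
 & $n=1$ & $n=2$ & $n=3$ & $n=4$ & $n\ge5$\\ \hline
almost every $x$, all $t$ & $2/7$ & $4/7$ & $6/7$ & interval & interval\\
almost every $(t,x)$ & $0$ & $2/7$ & $4/7$ & $6/7$ & interval
\end{tabular}
\end{center}
The examples have a compactly supported potential and a linear terminal cost. Their action has exactly one stationary trajectory for every $(t,x)$, and $\tW_T$ is a classical solution of the Hamilton--Jacobi--Bellman (HJB) equation. Even so, for $n>k$ the graph of $\oW_T$ has nonempty interior. Thus the proviso in \cite{BDMY} cannot be replaced by uniqueness of the stationary trajectory, by smoothness of its value, or by discarding a null set of initial data, even if the conclusion is weakened to $\oW_T(t,x)$ having measure zero.

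Related results for actual extremals include the Sard theorem for Riemannian distance functions \cite{R} and the description of conjugate points for generic terminal costs \cite{BMN}. These do not cover characteristics that violate the terminal condition, which are the ones at issue here. Several known ideas enter the proofs. The half derivative in the upper bound comes from a dual form of velocity averaging \cite{GLPS}. It is converted into a dimension estimate by Yomdin's theorem on polynomials \cite{Y,YC}, in the manner of the Sard theorems for Sobolev maps \cite{BKK,FKR}. In the examples, the half derivative comes from Abel's inversion of a travel time \cite[\S12]{LL}, a device also used to design ion mirrors \cite{KF}. Failure of the Sard property goes back to Whitney \cite{W}, and to Kupka \cite{K} in infinite dimensions. Sums of Cantor sets are used for that purpose in \cite{G,Fe}.

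Section \ref{sec:pre} sets out the problem. The upper bounds are proved in Section \ref{sec:upper}, and the matching examples are built in Section \ref{sec:lower}. Section \ref{sec:ex} gives a $C^\infty$ system in Hilbert space for which $\oW_T(t,x)=\R$ for all $x$ and an interval of horizons. Three technical proofs are deferred to the Appendix.

\section{Preliminaries and main assumptions}\label{sec:pre}

Hausdorff dimension is denoted by $\dim$, and $d$-dimensional Hausdorff content by $\mathcal H^d_\infty$. The set of values of a differentiable function at the zeros of its derivative is denoted by $\stat$. Constants $C$ may change from line to line.

Except in Section \ref{sec:ex}, positions lie in $\R^n$. The inertia matrix is the identity, as can be arranged by a linear change of coordinates. A final time $T>0$ and an integer $k\ge4$ are fixed, and the potential $V$ and terminal cost $\psi$ satisfy
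\begin{equation}\label{eq:ass}
V,\psi\in C^k(\R^n;\R),\qquad \sup_{x}\|\nabla^2V(x)\|<\infty .
\end{equation}
For $t\in[0,T]$ and $u\in L^2([t,T];\R^n)$, the action and its stationary value are
\[
J_T(t,x,u)\doteq\int_t^T\Big(\tfrac12|u_s|^2-V(\bar x_s)\Big)ds+\psi(\bar x_T),
\qquad \tW_T(t,x)\doteq\stat_u J_T(t,x,u),
\]
where $\bar x_s\doteq x+\int_t^su_\sigma\,d\sigma$.

It is convenient to use the horizon $\tau=T-t$ and the initial velocity $v$, which is $-p$ in the notation of \cite{BDMY}. Let $\Phi_s(x,v)=(x_s,\dot x_s)$ be the flow of
\begin{equation}\label{eq:newton}
\ddot x_s=-\nabla V(x_s),\qquad x_0=x,\quad \dot x_0=v.
\end{equation}
By \eqref{eq:ass}, this flow is complete and jointly $C^{k-1}$. It preserves Lebesgue measure on $\R^{2n}$. The characteristics based cost and its stationary value are
\begin{equation}\label{eq:F}
F(\tau,x,v)\doteq\int_0^\tau\Big(\tfrac12|\dot x_s|^2-V(x_s)\Big)ds+\psi(x_\tau),
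\qquad \oW_T(t,x)\doteq\stat_vF(T-t,x,v).
\end{equation}
Define $Y_s\doteq D_vx_s$ and the terminal residual $R_s\doteq\dot x_s+\nabla\psi(x_s)$.

\begin{lemma}\label{lem:basic}
The cost $F$ is $C^{k-1}$, and
\begin{equation}\label{eq:grad}
\nabla_vF=Y_\tau^\top R_\tau,\qquad \tW_T(T-\tau,x)=\{F(\tau,x,v):R_\tau(x,v)=0\}.
\end{equation}
Moreover, $\tW_T(t,x)$ is at most countable for almost every $(t,x)$.
\end{lemma}
\begin{proof}
The first identity follows by differentiating \eqref{eq:F}, integrating by parts, and using \eqref{eq:newton}. The second is the Euler--Lagrange equation with its natural boundary condition; see \cite[Theorem 4.2]{BDMY}. Hence stationary trajectories correspond to preimages of $(\tau,x)$ under the $C^1$ map $(\tau,y)\mapsto(\tau,x_{-\tau}(y,-\nabla\psi(y)))$ of $\R^{n+1}$. Almost every point is a regular value of this map, and so has a discrete preimage.
\end{proof}

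Elements of $\oW_T\setminus\tW_T$ are called \emph{spurious}.

\section{Dimension of the set of stationary values}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Suppose that \eqref{eq:ass} holds with $k\ge4$. Then:
\begin{enumerate}
\item[(i)] for almost every $x\in\R^n$, $\ \dim\oW_T(t,x)\le\dfrac{2n}{2k-1}$ for all $t\in[0,T]$;
\item[(ii)] for almost every $(t,x)\in[0,T]\times\R^n$, $\ \dim\oW_T(t,x)\le\dfrac{2(n-1)}{2k-1}$.
\end{enumerate}
\end{theorem}

The proof first shows that, on average over $x$, the cost is almost half a derivative smoother than Lemma \ref{lem:basic} indicates. A covering argument then bounds its stationary values.

\subsection{Averaging along characteristics}

Write $z=(x,v)$. The first lemma, proved in the Appendix, isolates the roughest part of the cost.

\begin{lemma}\label{lem:structure}
For each multi-index $\alpha$ with $|\alpha|=k-1$,
\begin{equation}\label{eq:structure}
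\partial_v^\alpha F(\tau,z)=c(\tau,z)+\sum_\nu b_\nu(\tau,z)\int_0^\tau a_\nu(s,z)\,f_\nu(x_s(z))\,ds,
\end{equation}
where the sum is finite, $a_\nu,b_\nu,c\in C^1(\R^{1+2n})$, and each $f_\nu$ is a partial derivative of $V$ of order $k$.
\end{lemma}

\begin{lemma}\label{lem:average}
Let $a\in C^1(\R^{1+2n})$ and let $K\subset\R^{2n}$ be compact. There exists $C$ such that
\[
\int_K\ \sup_{0\le\tau\le T}\left|\int_0^\tau a(s,z)\,(\dv G)(x_s(z))\,ds\right|^2dz\le C\,\delta\,|\log\delta|^3
\]
for all $\delta\in(0,\frac12]$ and all $G\in C^1(\R^n;\R^n)$ with $|G|\le\delta$ and $|\dv G|\le1$.
\end{lemma}
\begin{proof}
After multiplication by a cutoff, $a$ may be assumed to vanish for $z$ outside a compact set. Let $\varphi\doteq\dv G$ and $A_s(z)\doteq a(s,z)\varphi(x_s(z))$. For $0\le s<s+r\le T$, the measure preserving substitution $(y,w)=\Phi_s(z)$ gives
\begin{equation}\label{eq:corr}
\int A_sA_{s+r}\,dz=\iint b(y,w)\,\varphi(y)\,\varphi(x_r(y,w))\,dw\,dy .
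\end{equation}
Here $b\doteq[a(s,\cdot)a(s+r,\cdot)]\circ\Phi_{-s}$ is bounded in $C^1$ and supported in a fixed ball, uniformly in $s$ and $r$. On that ball, the matrix
\[
M\doteq r^{-1}D_wx_r=\int_0^1D_w\dot x_{\theta r}\,d\theta
\]
is uniformly bounded in $C^1$, and tends uniformly to the identity as $r\to0$. Hence $M^{-1}$ is uniformly bounded in $C^1$ for $r\le r_0$, with some $r_0>0$. By the chain rule,
\[
\varphi(x_r)=r^{-1}\operatorname{tr}\big(D_w[G(x_r)]\,M^{-1}\big).
\]
Integrate by parts in $w$ in \eqref{eq:corr}. The factor $\varphi(y)$ is not differentiated, so the integral is $O(\delta/r)$. It is also $O(1)$. Integration of $\min(1,\delta/r)$ yields
\begin{equation}\label{eq:interval}
\int\left|\int_IA_s(z)\,ds\right|^2dz\le C\,|I|\,\delta\,|\log\delta|
\end{equation}
for intervals $I\subset[0,T]$ of length at most $r_0$. Longer intervals split into boundedly many of these, so \eqref{eq:interval} holds for all $I\subset[0,T]$.

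The supremum is handled by the Rademacher--Menshov argument. Let $m\doteq\lceil\log_2(1/\delta)\rceil$. Up to a remainder of length at most $T\delta$, each $[0,\tau]$ is a disjoint union of dyadic subintervals of $[0,T]$, with at most one from each generation $0,\dots,m$. Consequently
\[
\sup_\tau\left|\int_0^\tau A_s\,ds\right|^2\le2(m+1)\sum_I\left|\int_IA_s\,ds\right|^2+C\delta^2,
\]
where the sum is over all dyadic intervals of these generations. Their total length is $(m+1)T$, and \eqref{eq:interval} completes the proof.
\end{proof}

Fix a closed unit cube $B$ of velocities. For $\delta=2^{-j}$, $j\ge1$, let $\mathcal Q_\delta$ be its partition into cubes of side $\delta$. With $(\cdot)_Q$ denoting the mean over $v\in Q$, define
\[
o_Q(x)^2\doteq\sup_{0\le\tau\le T}\ \delta^{-n}\int_Q\big|D_v^{k-1}F-(D_v^{k-1}F)_Q\big|^2\,dv .
\]

\begin{proposition}\label{prop:osc}
For almost every $x$, and every $\eps>0$, there exists $C$ such that
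\begin{equation}\label{eq:osc}
\delta^n\sum_{Q\in\mathcal Q_\delta}o_Q(x)^2\le C\,\delta^{1-\eps}\qquad\text{for all }\delta=2^{-j}.
\end{equation}
\end{proposition}
\begin{proof}
Restrict $x$ to a closed ball $B'$. Only the values of $f_\nu$ on a compact set then enter \eqref{eq:structure}, so each $f_\nu$ may be taken continuous with compact support. Let $\rho$ be a smooth compactly supported mollifier, and write $\rho_\delta\doteq\delta^{-n}\rho(\cdot/\delta)$ and $f^\delta\doteq f*\rho_\delta$. Decompose $\partial^\alpha_vF=L+H$, where $L$ is the right-hand side of \eqref{eq:structure} with $f_\nu^\delta$ in place of $f_\nu$. Poincar\'e's inequality gives
\begin{equation}\label{eq:poincare}
\int_Q|\partial^\alpha_vF-(\partial^\alpha_vF)_Q|^2\,dv\le C\int_Q\big(|\delta\nabla_vL|^2+|H|^2\big)\,dv.
\end{equation}

Lemma \ref{lem:average} applies to both terms on the right. First,
\[
\delta\nabla_vL=O(\delta)+\sum_\nu b_\nu\int_0^\tau a_\nu\,Y_s^\top\,\delta\nabla f_\nu^\delta(x_s)\,ds .
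\]
The weights $a_\nu Y_s^\top$ are $C^1$. Each $\delta\,\partial_if_\nu^\delta$ is $O(1)$, and is the divergence of the $O(\delta)$ field whose only nonzero component is the $i$th, equal to $\delta f_\nu^\delta$. Second, $\varrho(y)\doteq y\rho(y)$ satisfies $\partial_\sigma\rho_\sigma=-\dv\varrho_\sigma$, so that
\[
f_\nu^\eta-f_\nu^\delta=\dv\int_\eta^\delta f_\nu*\varrho_\sigma\,d\sigma,\qquad0<\eta<\delta .
\]
Again the field is $O(\delta)$ and its divergence is $O(1)$, uniformly in $\eta$. Since $f_\nu^\eta\to f_\nu$ uniformly as $\eta\to0$, the bound of the lemma passes to $H$.

Take suprema over $\tau$ in \eqref{eq:poincare}, sum over $Q$ and $\alpha$, and integrate in $x$. The result is
\[
\int_{B'}\delta^n\sum_{Q\in\mathcal Q_\delta}o_Q(x)^2\,dx\le C\,\delta\,|\log\delta|^3 .
\]
After multiplication by $\delta^{\eps-1}$, the right-hand side is summable over $\delta=2^{-j}$. This proves \eqref{eq:osc} for almost every $x\in B'$. Countably many choices of $\eps$ and $B'$ suffice.
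\end{proof}

\subsection{Covering the stationary values}

The improvement in assertion (ii) arises because, locally, a velocity can be spuriously stationary for only one horizon.

\begin{lemma}\label{lem:graph}
Fix $x$, and let $Z\doteq\{(\tau,v)\in[0,T]\times\R^n:\nabla_vF=0,\ R_\tau\ne0\}$. Then $Z$ is a countable union of sets on each of which $\tau$ is a Lipschitz function of $v$.
\end{lemma}
\begin{proof}
Since $\ddot Y=-\nabla^2V(x_s)Y$, $Y_0=0$ and $\dot Y_0=\mathrm{Id}$, one has $Y^\top\dot Y=\dot Y^\top Y$ and $\ker Y\cap\ker\dot Y=\{0\}$. Hence $\dot Y_\tau$ maps $\ker Y_\tau$ injectively into $\ker Y_\tau^\top$, and so onto it. At a point of $Z$, $R_\tau\in\ker Y_\tau^\top$ by \eqref{eq:grad}. Choose $w$ with $Y_\tau w=0$ and $\dot Y_\tau w=R_\tau$. At that point,
\[
\partial_\tau\langle w,\nabla_vF\rangle=\langle\dot Y_\tau w,R_\tau\rangle+\langle Y_\tau w,\dot R_\tau\rangle=|R_\tau|^2>0 .
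\]
By the implicit function theorem, $Z$ is locally contained in a $C^1$ graph over $v$.
\end{proof}

The following theorem of Yomdin \cite{Y} is also needed; see \cite[Chapter 1]{YC}. \emph{For all $n,m$ there exists $N$ such that, for any real polynomial $P$ of degree at most $m$ on $\R^n$, any cube $Q$ of side $\delta$, and any $\gamma\ge0$, the set $P(\{v\in Q:|\nabla P(v)|\le\gamma\})$ is covered by $N$ closed intervals of length $\gamma\delta$.}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Both bounds exceed one if $n>k$, so assume $n\le k$. Fix $x$ such that \eqref{eq:osc} holds for every cube $B$ of the integer lattice, and fix one such cube.

Let $q>2$. As $k\ge4$, $(k-2)q>k\ge n$, so $W^{k-1,q}$ embeds in $C^1$ on a cube. Given $\tau$ and $Q\in\mathcal Q_\delta$, let $P$ be the polynomial of degree at most $k-1$ for which all $v$-derivatives of $F-P$ of order at most $k-1$ have mean zero on $Q$. The Sobolev and Poincar\'e inequalities, together with boundedness of $D_v^{k-1}F$ on $[0,T]\times B$, give
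\[
\sup_Q\big(|F-P|+\delta|\nabla_v(F-P)|\big)
\le C\delta^{k-1}\Big(\delta^{-n}\!\int_Q|D_v^{k-1}(F-P)|^q\,dv\Big)^{1/q}
\le C\delta^{k-1}o_Q(x)^{2/q}\doteq\ell_Q .
\]
At stationary points of $F$ in $Q$, $|\nabla P|\le\ell_Q/\delta$. By Yomdin's theorem, the corresponding values of $F$ are covered by $N$ intervals of length $3\ell_Q$. Note that $\ell_Q$ does not depend on $\tau$. For $0<d\le1$, Jensen's inequality and \eqref{eq:osc} yield
\begin{equation}\label{eq:sum}
\sum_{Q\in\mathcal Q_\delta}\ell_Q^d\le C\,\delta^{\,d\beta-n},\qquad\beta\doteq k-1+\frac{1-\eps}{q},
\end{equation}
and $\beta$ can be made arbitrarily close to $k-\frac12$.

(i) If $d(k-\frac12)>n$, the exponent in \eqref{eq:sum} can be made positive. Letting $\delta\to0$ shows that, for every $\tau$, the stationary values attained in $B$ have zero $\mathcal H^d_\infty$ content. The union over $B$ is countable, and (i) follows.

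(ii) Suppose that $d(k-\frac12)>n-1$, and arrange that $d\beta>n-1$. Let $Z'$ be one of the sets in Lemma \ref{lem:graph}. The horizons $\tau$ for which $\{\tau\}\times Q$ meets $Z'$ lie in an interval $I_Q$ of length $C\delta$. The $\mathcal H^d_\infty$ content of $\{F(\tau,x,v):(\tau,v)\in Z',\ v\in B\}$ is therefore at most $CS_\delta(\tau)$, where
\[
S_\delta\doteq\sum_{Q\in\mathcal Q_\delta}\ell_Q^d\,\mathbf 1_{I_Q},
\qquad\int S_\delta\,d\tau\le C\,\delta^{\,d\beta-n+1}.
\]
These integrals are summable over $\delta=2^{-j}$, so $S_\delta(\tau)\to0$ for almost every $\tau$. Take the union over $Z'$ and $B$. All remaining stationary values belong to $\tW_T$, which is almost everywhere countable by Lemma \ref{lem:basic}. Thus the bound in (ii) holds for almost every $t$, for almost every $x$.

Finally, the stationary values attained with $|v|\le j$ form a compact set that depends upper semicontinuously on $(t,x)$. Its Hausdorff content is then an upper semicontinuous function of $(t,x)$. Hence the set on which the bound fails is Borel, and Fubini's theorem completes the proof.
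\end{proof}

\section{Sharpness of the bounds}\label{sec:lower}

The cases $d=n$ and $d=n-1$ below correspond to assertions (i) and (ii) of Theorem \ref{thm:upper}.

\begin{theorem}\label{thm:lower}
Let $k\ge4$, $T>0$, and $d\in\{n,n-1\}$ with $d\ge1$, and let $\Omega\subset\R^n$ be an open ball. There exist a compactly supported $V\in C^k(\R^n)$, a linear $\psi$, and a set $I\subset(0,T)$, which is a point if $d=n$ and a nonempty open interval if $d=n-1$, with the following properties.
\begin{enumerate}
\item[(i)] For every $(t,x)\in[0,T)\times\R^n$, the action $J_T(t,x,\cdot)$ has exactly one stationary point, which is its minimizer. The minimum value is a classical solution of
\begin{equation}\label{eq:hjb}
-\partial_tW+\tfrac12|\nabla_xW|^2+V=0,\qquad W(T,\cdot)=\psi .
\end{equation}
\item[(ii)] There exist a compact set $E\subset\R$ and a continuous function $c$ such that
\[
c(t,x)+E\subset\oW_T(t,x)\qquad\text{for all }(t,x)\in I\times\Omega .
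\]
If $d<k$ then $\dim E\ge 2d/(2k-1)$. If $d\ge k$ then $E$ contains a nondegenerate interval.
\end{enumerate}
\end{theorem}

The potential consists of finitely many soft mirrors, which a beam of characteristics visits in turn. Each mirror delays the normal motion by a time that depends only on the normal velocity. This is what makes the construction insensitive to $x$.

\subsection{Potentials with a prescribed flow}

Let $\cD$ be the class of $C^{k-1}$ functions on a compact interval whose $(k-1)$st derivative has a modulus of continuity $\varpi$ with
\begin{equation}\label{eq:dini}
\int_0^1\varpi(r)\,r^{-3/2}\,dr<\infty .
\end{equation}
This linear class contains the $C^k$ functions. It is preserved by smooth multipliers and smooth changes of variable, since these replace $\varpi(r)$ by at most $C(\varpi(Cr)+r)$. A single mirror is provided by the next lemma, whose proof is in the Appendix.

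\begin{lemma}\label{lem:mirror}
Let $w_0>0$, and let $\theta$ be of class $\cD$ on $[w_0/2,2w_0]$ with $\theta(w_0)=1$. There exists $U\in C^k(\R)$, nonnegative and zero on $(-\infty,0]$, such that for all $w$ near $w_0$ the solution of $\ddot y=-U'(y)$, $y_0=0$, $\dot y_0=w$, first returns to $0$ at time $\theta(w)$. Moreover, $\sup(|U'|+|U''|)$ is bounded in terms of $w_0$ and an upper bound for $\|\theta\|_{C^2}$.
\end{lemma}

\begin{proposition}\label{prop:flow}
Let $v^0,e_1,\dots,e_N$ be unit vectors with $w_j\doteq\langle e_j,v^0\rangle>0$. Suppose that $N=1$, or that $w_j<1$ for all $j$. There exist $\tau_0>0$, an orthogonal matrix $O$, and a ball $B_0$, depending only on these vectors, with the following property. Given functions $\phi_j$ of class $\cD$ on $[w_j/2,2w_j]$, there exist $V\in C^k(\R^n)$ supported in $B_0$, and $b\in\R^n$, such that
\begin{equation}\label{eq:flow}
x_\tau=b+O\Big(x+\tau v+\sum_{j=1}^N\phi_j(\langle e_j,v\rangle)\,e_j\Big),\qquad\dot x_\tau=Ov
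\end{equation}
for all $(\tau,x,v)$ near $(\tau_0,0,v^0)$. Moreover, $\|V\|_{C^2}$ is bounded in terms of the given vectors and an upper bound for $\max_j\|\phi_j'\|_{C^1}$.
\end{proposition}
\begin{proof}
Define
\[
O_0\doteq\mathrm{Id},\qquad O_j\doteq O_{j-1}(\mathrm{Id}-2e_je_j^\top),\qquad\nu_j\doteq O_{j-1}e_j=-O_je_j,\qquad O\doteq O_N .
\]
Then $O_jv$ is the reflection of $O_{j-1}v$ in $\nu_j^\perp$, and $\langle\nu_j,O_{j-1}v\rangle=\langle e_j,v\rangle$.

Choose a polygonal path with vertices $z_0=0,z_1,\dots,z_{N+1}$, whose edge from $z_j$ to $z_{j+1}$ has direction $O_jv^0$. Require every edge to be longer than $6$, and each of $z_1,\dots,z_N$ to be at distance greater than $6$ from the edges not incident to it. This is immediate if $N=1$. Otherwise, consecutive directions have inner product $1-2w_j^2>-1$. Taking each edge in turn sufficiently short then gives a simple path, and a dilation of it meets the requirements. Let $\tau_0$ be the length of the path, and $s_j$ the arc length at $z_j$.

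Let $U_j$ be given by Lemma \ref{lem:mirror} for $w_0=w_j$ and
\begin{equation}\label{eq:theta}
\theta_j(w)\doteq\big(w_j+\phi_j(w_j)-\phi_j(w)\big)/w .
\end{equation}
Fix a smooth $\chi$ with $\chi(y)=1$ for $|y|\le2$ and $\chi(y)=0$ for $|y|\ge3$, and set
\[
V(y)\doteq\sum_{j=1}^N\chi(y-z_j)\,U_j(l_j(y)),\qquad l_j(y)\doteq\langle\nu_j,y-z_j\rangle+\tfrac12w_j .
\]
The assertions on the support and $C^2$ norm of $V$ follow.

Consider the curve that leaves $x$ with velocity $v$ and, for $j=1,\dots,N$ in turn, moves freely until it reaches the plane $\{l_j=0\}$, and then moves in the potential $U_j\circ l_j$ until it returns to that plane. Afterwards it moves freely. For $(x,v)=(0,v^0)$, it reaches the $j$th plane at time $s_j-\frac12$. As $\theta_j(w_j)=1$ and the tangential motion is uniform, it rejoins the polygonal path at time $s_j+\frac12$. Its speed is at most one, so in between it stays within distance $1$ of $z_j$.

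The crossings are transversal, so the curve depends continuously on $(x,v)$. For nearby data and times up to $\tau_0+1$, the $j$th reflection therefore takes place within distance $2$ of $z_j$. The two adjacent free arcs lie in $\{l_j\le0\}$, where the $j$th term of $V$ has zero gradient. The rest of the curve stays at distance greater than $3$ from $z_j$. Hence the curve solves \eqref{eq:newton}.

Compared with an instantaneous reflection in $\{l_j=0\}$, the $j$th mirror displaces the outgoing motion by
\[
w\,\theta_j(w)\,\nu_j=O_j\big(-w\,\theta_j(w)\,e_j\big),\qquad w=\langle e_j,v\rangle .
\]
By \eqref{eq:theta}, $-w\theta_j(w)$ differs from $\phi_j(w)$ by a constant. The instantaneous reflection is a fixed affine map with linear part $O_jO_{j-1}^{-1}$, so \eqref{eq:flow} follows by induction on $j$.
\end{proof}

\subsection{Construction of the spurious values}

Two more lemmas are required. The first supplies the set $E$, and is proved in the Appendix. The second controls the stationary trajectories of the action.

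\begin{lemma}\label{lem:cantor}
Given an integer $d\ge1$, there exist $g:\R\to\R$, of class $\cD$ on compact intervals, and a compact set $S\subset[0,1]$ on which $g'=0$, such that for every $\eta>0$ the set
\[
E_\eta\doteq\Big\{\sum_{i=1}^d2^{i-1}g(y_i):y_1,\dots,y_d\in S\cap[0,\eta]\Big\}
\]
has dimension at least $2d/(2k-1)$ if $d<k$, and contains a nondegenerate interval if $d\ge k$.
\end{lemma}

\begin{lemma}\label{lem:unique}
Let $V\in C^k(\R^n)$ be supported in a ball of radius $r$, with $|\nabla V|\le M$ and $\|\nabla^2V\|\le M$. If $\psi(y)=-\langle a,y\rangle$ and $|a|>MT\max(2,12r)$, then assertion (i) of Theorem \ref{thm:lower} holds.
\end{lemma}
\begin{proof}
In reversed time, the stationary trajectories are the solutions $\gamma_s(y)$ of Newton's equation with $\gamma_0=y$ and $\dot\gamma_0=-a$. For $s\le T$, $|\dot\gamma_s+a|\le MT\le|a|/2$. Hence $\gamma$ spends time at most $4r/|a|$ in the support of $V$. Its derivative $\Gamma_s\doteq D_y\gamma_s$ satisfies
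\[
\Gamma_s=\mathrm{Id}-\int_0^s(s-\sigma)\,\nabla^2V(\gamma_\sigma)\,\Gamma_\sigma\,d\sigma .
\]
As $4rMT/|a|\le\frac13$, it follows that $\|\Gamma_s-\mathrm{Id}\|\le\frac12$ on $[0,T]$. Thus $\gamma_\tau$ is a diffeomorphism of $\R^n$. There is consequently exactly one stationary trajectory for each $(t,x)$, and its cost is $C^1$ in $(t,x)$. Since $V$ is bounded and $\psi$ is linear, a minimizer exists by the direct method, and it must be this trajectory. By dynamic programming, a $C^1$ optimal value function solves \eqref{eq:hjb}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $g$ and $S$ be as in Lemma \ref{lem:cantor}. For a parameter $\lambda\ge1$, to be chosen last, write
\[
v^0\doteq n^{-1/2}(1,\dots,1),\qquad\tilde v\doteq v-v^0,\qquad\zeta\doteq\lambda v^0+\tilde v,\qquad
G(v)\doteq\sum_{i=1}^d2^{i-1}g(\tilde v_i).
\]
Proposition \ref{prop:flow} will be applied with directions $e_j$ that do not depend on $\lambda$, so that $\tau_0$, $O$ and $B_0$ do not depend on it either. Take $\psi(y)\doteq(\lambda-1)\langle Ov^0,y\rangle$. Then $R_\tau=O\zeta$, and \eqref{eq:grad}, \eqref{eq:flow} give
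\begin{equation}\label{eq:design}
\nabla_vF(\tau,x,v)=\Big(\tau\,\mathrm{Id}+\sum_{j=1}^N\phi_j'(\langle e_j,v\rangle)\,e_je_j^\top\Big)\zeta
\end{equation}
on a product of balls about $(\tau_0,0,v^0)$.

For $i\le d$, let $e_i$ be the $i$th coordinate vector, so that $w_i=n^{-1/2}$. On $[w_i/2,2w_i]$, where $\zeta_i\ge w_i/2$, let $g_i$ be a primitive of $v_i\mapsto2^{i-1}g'(\tilde v_i)/\zeta_i$. Integration by parts shows that $g_i$ is of class $\cD$. Also, $\|g_i'\|_{C^1}$ is bounded uniformly in $\lambda$.

\emph{The case $d=n$.} Take $N=n$ and $\phi_i(w)\doteq g_i(w)-\tau_0w$. By \eqref{eq:design}, $\nabla_vF(\tau_0,x,v)=\nabla G(v)$, so that
\[
F(\tau_0,x,v)=c(x)+G(v)
\]
with $c$ continuous. For small $\eta$, every $v$ with $\tilde v\in(S\cap[0,\eta])^n$ is stationary. The stationary values thus include $c(x)+E_\eta$ for all $x$ near $0$.

\emph{The case $d=n-1$.} Further mirrors are used to realize the polynomial
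\[
P(v)\doteq-\frac{\tau_0}{12\lambda^2}|\zeta|^4,\qquad
\nabla^2P=-\frac{\tau_0}{3\lambda^2}\big(|\zeta|^2\,\mathrm{Id}+2\zeta\zeta^\top\big).
\]
For each $m$, the powers $\langle e,\cdot\rangle^m$ with $|e|=1$ and $0<\langle e,v^0\rangle<1$ span the homogeneous polynomials of degree $m$. Indeed, a linear functional that annihilates them defines a homogeneous polynomial in $e$ that vanishes on a nonempty open cone, as $n\ge2$. Fix finitely many such directions $e_n,\dots,e_N$ that suffice for all $m\le4$. This determines $\tau_0$.

The coefficients of $\nabla^2P$ are bounded uniformly in $\lambda\ge1$. Hence $P$ is the sum of an affine function and $\sum_{j=n}^NP_j(\langle e_j,v\rangle)$, where the $P_j$ are polynomials of degree at most four with uniformly bounded coefficients. Take $\phi_j\doteq g_j$ for $j<n$, and $\phi_j\doteq P_j'$ for $j\ge n$. Then \eqref{eq:design} reads
\[
\nabla_vF=\tau\zeta+(\nabla^2P)\zeta+\nabla G=\big(\tau-\tau_0\lambda^{-2}|\zeta|^2\big)\zeta+\nabla G,
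\]
so that
\[
F(\tau,x,v)=c_0(\tau,x)+\frac\tau2|\zeta|^2-\frac{\tau_0}{4\lambda^2}|\zeta|^4+G(v)
\]
with $c_0$ continuous. For $\eta$ small, $\tau$ near $\tau_0$, and any $\tilde v_1,\dots,\tilde v_{n-1}\in S\cap[0,\eta]$, the equation $|\zeta|^2=\lambda^2\tau/\tau_0$ has a solution $\tilde v_n$ near $0$, because $v_n^0>0$. The resulting velocity is stationary, with value
\[
c_0(\tau,x)+\frac{\lambda^2\tau^2}{4\tau_0}+G(v).
\]
As $G$ does not depend on $\tilde v_n$, the stationary values include a continuous translate of $E_\eta$ for all $(\tau,x)$ near $(\tau_0,0)$.

In both cases, the support and the $C^2$ norm of $V$ are bounded uniformly in $\lambda$, whereas $|\nabla\psi|=\lambda-1$. Fix $\lambda$ so large that Lemma \ref{lem:unique} applies with $T=\tau_0+1$. This proves the theorem for that $T$ and a small ball about the origin. For $\alpha,\beta>0$, the replacement of $(V,\psi)$ by $(\alpha^2\beta^2V(\cdot/\beta),\alpha\beta^2\psi(\cdot/\beta))$ divides horizons by $\alpha$, dilates positions by $\beta$, and multiplies costs by $\alpha\beta^2$. Any $T$ and $\Omega$ are obtained in this way.
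\end{proof}

\begin{remark}
If $n<k$, the Morse--Sard theorem applies to $F(\tau,x,\cdot)\in C^{k-1}$, and $\oW_T(t,x)$ is Lebesgue null for every $(t,x)$. Theorem \ref{thm:lower} shows that this fails as soon as $n=k$. For $n=k$ the set is still null for almost every $(t,x)$, and for $n>k$ that fails as well. The largest possible dimension at the positions excluded from Theorem \ref{thm:upper}(i) is not determined here. For $n<k$ it lies between $2n/(2k-1)$ and $n/(k-1)$.
\end{remark}

\section{An infinite dimensional example}\label{sec:ex}

The setting of \cite{BDMY} allows positions in a Hilbert space. The definitions of Section \ref{sec:pre} carry over, and $F$ is Fr\'echet differentiable in $v$ by \cite[Proposition 4.8]{BDMY}. In that setting no amount of smoothness limits the spurious values, even for uncoupled and nearly linear springs.

Given $\eps>0$, let $(\omega_j,\mu_j)$ be a sequence in $(\mathbb Q\cap[1-\eps,1+\eps])\times\{-\eps,\eps\}$ that takes every value in this set infinitely often. On $\ell^2$, define
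\[
V(x)\doteq\sum_j\big(\tfrac12\omega_j^2x_j^2+\tfrac14\mu_j\sin^4x_j\big),\qquad\psi\doteq0 .
\]
This potential is $C^\infty$, each of its derivatives of order at least two is bounded, and $\nabla^2V=\mathrm{Id}+O(\eps)$.

\begin{proposition}\label{prop:hilbert}
Let $\eps$ be sufficiently small, and let $\tau=T-t$ satisfy $|\pi/\tau-1|<\eps$. For every $x\in\ell^2$, the action has exactly one stationary point, while $\oW_T(t,x)=\R$.
\end{proposition}
\begin{proof}
The map $y\mapsto x_{-\tau}(y,0)$ has derivative $-\mathrm{Id}+O(\eps)$, uniformly in $y$, and so is a bijection of $\ell^2$. Hence there is exactly one stationary trajectory. Denote its initial velocity by $v^*$.

The cost splits as $F=\sum_jf_j(x_j,v_j)$, where $f_j$ is the cost $f$ of a single spring with parameters $(\omega,\mu)=(\omega_j,\mu_j)$. This scalar cost is smooth in all variables, and by evenness
\[
f(0,v)=A(\omega)v^2+B(\omega,\mu)v^4+O(v^6),\qquad A(\omega)=\frac{\sin2\omega\tau}{4\omega}.
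\]
The coefficient $A$ has a simple zero at $\omega_*\doteq\pi/\tau$. At that frequency, the terminal velocity is $-v+O(v^3)$, and variation of constants gives the terminal position
\[
-\frac{\mu v^3}{\omega_*^4}\int_0^\tau\sin^4(\omega_*s)\,ds+O(v^5).
\]
By \eqref{eq:grad}, $B(\omega_*,\mu)=\beta\sgn\mu$, where $\beta\doteq9\eps\tau/(32\omega_*^4)$.

For small $\rho\ne0$, take $\mu=-\eps\sgn\rho$, and a rational $\omega$ near $\omega_*$ with $A(\omega)=\sqrt{2\beta|\rho|}\,\sgn\rho+O(\rho)$. As $\rho\to0$,
\[
\rho^{-1}f(0,|\rho|^{1/4}w)\longrightarrow\sqrt{2\beta}\,w^2-\beta w^4\qquad\text{locally in }C^2 .
\]
The limit has a nondegenerate maximum with value $\frac12$. Nondegenerate stationary points persist under small perturbations, and $x_j,v_j^*\to0$. Hence there exist $\rho_0,C>0$ such that, whenever $0<|\rho|\le\rho_0$, infinitely many indices $j$ admit a stationary point $v_j$ of $f_j(x_j,\cdot)$ with
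\begin{equation}\label{eq:step}
|v_j|\le C|\rho|^{1/4},\qquad\frac14<\frac{f_j(x_j,v_j)-f_j(x_j,v_j^*)}{\rho}<\frac34 .
\end{equation}

Fix a target value, and start from $v^*$. While the target minus the current cost is some $r\ne0$, use \eqref{eq:step} with $\rho=\min(|r|,\rho_0)\sgn r$ to replace a coordinate that has not yet been changed. After finitely many steps $|r|\le\rho_0$, and thereafter $|r|$ decreases geometrically. The velocities therefore converge in $\ell^2$. At the limit, $F$ takes the target value and all its partial derivatives in $v$ vanish.
\end{proof}

\begin{remark}
The horizon in this example is asymptotically the shortest possible. By \cite[Proposition 4.8]{BDMY}, the momentum gradient $\xi_s$ of the cost along a characteristic solves $\ddot\xi=-\nabla^2V\,\xi$, with $\xi_T=0$ and $|\dot\xi_T|=|R_\tau|$. If $\nabla^2V\le\kappa\,\mathrm{Id}$ and $\kappa\tau^2<\pi^2$, Wirtinger's inequality shows that $\xi_t=0$ forces $\xi\equiv0$, so that $\oW_T(t,x)=\tW_T(t,x)$. In Proposition \ref{prop:hilbert}, $\kappa\tau^2=\pi^2+O(\eps)$.
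\end{remark}

\appendix
\section*{Appendix}
\section{Proofs of Lemmas \ref{lem:structure}, \ref{lem:mirror}, and \ref{lem:cantor}}

\begin{proof}[Proof of Lemma \ref{lem:structure}]
Differentiate the first identity in \eqref{eq:grad} $k-2$ times. The result is $\partial_v^\alpha F=\langle R_\tau,\partial_v^\alpha x_\tau\rangle+c_0$, where $c_0$ involves only derivatives of $x_\tau$ and $R_\tau$ of order at most $k-2$. Both functions are $C^{k-1}$, so $c_0$ is $C^1$.

Let $h(x,v)\doteq(v,-\nabla V(x))$, and write $\partial_v^\alpha=\partial_{i_1}\cdots\partial_{i_{k-1}}$. By the chain rule, $\Xi_s\doteq\partial_v^\alpha\Phi_s$ satisfies
\[
\dot\Xi_s=Dh(\Phi_s)\,\Xi_s+D^{k-1}h(\Phi_s)[\partial_{i_1}\Phi_s,\dots,\partial_{i_{k-1}}\Phi_s]+e(s,z),\qquad\Xi_0=0 .
\]
The remainder $e$ involves only derivatives of $h$ and $\Phi$ of order at most $k-2$, and so is $C^1$. Variation of constants gives
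\[
\Xi_\tau=D_z\Phi_\tau\int_0^\tau(D_z\Phi_s)^{-1}\Big(D^{k-1}h(\Phi_s)[\partial_{i_1}\Phi_s,\dots,\partial_{i_{k-1}}\Phi_s]+e(s,z)\Big)ds .
\]
The matrix $D_z\Phi_s$ and its inverse are $C^1$. The nonzero entries of $D^{k-1}h$ are, up to sign, derivatives of $V$ of order $k$. Expansion in coordinates yields \eqref{eq:structure}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mirror}]
Fix a smooth $U_0$ that vanishes on $(-\infty,0]$, has positive derivative on $(0,\infty)$, and is affine for large arguments. Its inverse $X_0$ on $[0,\infty)$ satisfies $X_0'\ge c>0$ on $(0,\infty)$. For an increasing potential with inverse $X$, conservation of energy shows that the return time at energy $E=w^2/2$ is
\[
(\mathcal AX')(E)\doteq\sqrt2\int_0^E\frac{X'(e)}{\sqrt{E-e}}\,de .
\]
The function $\Theta_0\doteq\mathcal AX_0'$ is smooth on $(0,\infty)$, being a transversal return time of a smooth flow. By dilating the argument of $U_0$, arrange that $\Theta_0(E_0)=1$ at $E_0\doteq w_0^2/2$.

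Let $\chi$ be smooth, supported in $[-1,1]$, and equal to one near $0$. For $0<\eps\le E_0/2$, define
\[
\sigma(E)\doteq\chi\Big(\frac{E-E_0}{\eps}\Big)\big(\theta(\sqrt{2E})-\Theta_0(E)\big),
\]
extended by zero to $\R$. This function is of class $\cD$. Its second factor vanishes at $E_0$, so $|\sigma'|\le C$ independently of $\eps$. Set
\begin{equation}\label{eq:abel}
\xi(e)\doteq\frac1{\pi\sqrt2}\int_0^\infty\frac{\sigma'(e-r)}{r^{1/2}}\,dr
=\frac1{2\pi\sqrt2}\int_0^\infty\frac{\sigma(e)-\sigma(e-r)}{r^{3/2}}\,dr ,
\end{equation}
where the second form follows by integration by parts. The first form shows that $\xi=0$ for $e\le E_0/2$, and that $|\xi|\le C\sqrt\eps$. It also gives $\mathcal A\xi=\sigma$, by Fubini's theorem and the identity $\int_0^1(r(1-r))^{-1/2}dr=\pi$. By \eqref{eq:dini}, the second form may be differentiated $k-1$ times under the integral, so $\xi\in C^{k-1}$.

Fix $\eps$ such that $|\xi|\le c/2$, and let $X(E)\doteq X_0(E)+\int_0^E\xi(e)\,de$. Then $X$ is $C^k$ on $(0,\infty)$, has $X'\ge c/2$, and equals $X_0$ on $[0,E_0/2]$. Its inverse $U$, extended by zero, agrees with $U_0$ near the origin and is therefore $C^k$. The return time is $\Theta_0+\sigma$, which equals $\theta(w)$ for $w$ near $w_0$.

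Finally, $|U'|\le2/c$. Where $U\le E_0/2$ one has $U=U_0$, and elsewhere $U''=-(X''/X'^3)\circ U$. The function $X_0''$ is bounded on $[E_0/2,\infty)$, and $|\xi'|\le C\sup|\sigma''|$ by \eqref{eq:abel}. Both $\eps$ and this last bound are controlled by $w_0$ and an upper bound for $\|\theta\|_{C^2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cantor}]
Starting from $[0,1]$, remove at stage $j\ge1$ a central open gap of length $\gamma_j\doteq2^{-j}j^{-2}$ from each of the $2^{j-1}$ remaining intervals. The total length removed is $\pi^2/12<1$, so this defines a Cantor set $S$. Its points are labeled by sequences $(\epsilon_j)$ in $\{0,1\}$, with $\epsilon_j=1$ for the right-hand interval at stage $j$. With $r\doteq k-\frac12$, let
\[
h_j\doteq\begin{cases}2^{-rj}j^{-2k-1}&d<k,\\2^{-dj}&d\ge k,\end{cases}
\qquad H_j\doteq\sum_{i>j}h_i,\qquad\Delta_j\doteq h_j-H_j=H_{j-1}-2H_j .
\]
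In both cases, $0<\Delta_j\le h_j$, $\ 2^jH_j\to0$, and $\sum_jh_j\gamma_j^{-r}<\infty$.

Fix a smooth bump $\beta$ supported in $(0,1)$ with integral one. Let $\beta_j$ equal $\Delta_j\gamma_j^{-1}\beta((\cdot-y)/\gamma_j)$ on each gap $(y,y+\gamma_j)$ of stage $j$, and zero elsewhere. Define $g$ by $g(0)=0$ and $g'=\sum_j\beta_j$. Since $|\beta_j^{(m-1)}|\le Ch_j\gamma_j^{-m}$ for $1\le m\le k$, the function $g$ is $C^{k-1}$, $g'=0$ on $S$, and $g^{(k-1)}$ has modulus of continuity
\[
\varpi(s)\le C\sum_jh_j\gamma_j^{1-k}\min(1,s/\gamma_j).
\]
Hence $\int_0^1\varpi(s)s^{-3/2}ds\le C\sum_jh_j\gamma_j^{-r}<\infty$, and $g$ is of class $\cD$.

The increment of $g$ over an interval that remains after stage $j$ is the telescoping sum $\sum_{i>j}2^{i-j-1}\Delta_i=H_j$. At the point of $S$ labeled $(\epsilon_j)$, therefore,
\[
g=\sum_j\epsilon_j(H_j+\Delta_j)=\sum_j\epsilon_jh_j .
\]
Choose $j_0$ with $2^{-j_0}\le\eta$. Points whose first $j_0$ labels vanish lie in $[0,\eta]$, so
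\[
E_\eta\supset\Big\{\sum_{j>j_0}m_jh_j:m_j\in\{0,1,\dots,2^d-1\}\Big\}.
\]
If $d\ge k$, the right-hand side is $[0,2^{-dj_0}]$. If $d<k$, then $h_{j+1}\le2^{-r}h_j$, so two sums whose digits first differ at place $j$ are at least $c\,h_j$ apart, with $c\doteq1-(2^d-1)/(2^r-1)>0$. Choose the digits independently and uniformly. For $j>j_0$, the resulting measure gives mass at most $2^{-d(j-j_0)}$ to any interval shorter than $c\,h_j$. Since $j^{-1}\log_2h_j\to-r$, the mass distribution principle yields $\dim E_\eta\ge d/r$.
\end{proof}

\end{document}
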